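# An Approximation Scheme for Maximizing Summable Tree Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a summable rational tree series can be maximized efficiently, to any relative accuracy, when its representation space has small dimension. Given a representation of dimension $d$ and bit size $L$, with weights of any sign, we find a tree whose absolute value is within a factor $1-\varepsilon$ of the maximum in time $2^{d^{O(1)}}\varepsilon^{-O(d)}L^{O(1)}$. No bound on the size of the tree is assumed. The algorithm rests on a structure theorem: whatever the weights, every maximizer is obtained by pumping a few short contexts in a tree of height polynomial in $d$. We also prove three lower bounds. Exact maximization is NP-hard in fixed dimension, and the exponent $O(d)$ is optimal under the exponential time hypothesis. If the series is only assumed to tend to zero, then even a constant-factor approximation is EXPTIME-hard in fixed dimension.

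**Keywords:** Rational tree series, Linear representation, Most probable tree, Approximation scheme, Parameterized complexity

## 1. Introduction

A rational tree series evaluates a tree by mapping it, from the leaves up, to a vector in a space $V$ of finite dimension $d$, and then applying a linear form (Berstel and Reutenauer, 1982). The distributions generated by probabilistic automata on trees or words are series of this kind. Rabusseau and Denis (2014) proposed to use the space $V$, whose dimension may be small, to search for a tree of maximal value.

Their motivation is Bayesian inference, where one looks for the tree that maximizes the product of a prior and a likelihood. They show that maximizing a rational series is undecidable in general, and NP-hard when the support is finite. For non-negative series with a finite sum, they design a Metropolis-Hastings algorithm in $V$. They prove that it converges, but do not bound the time needed to find a good tree.

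Finding the most probable string or parse is NP-hard when the model may have many states; see Sima'an (1996), Goodman (1998), Casacuberta and de la Higuera (2000), and Lyngsø and Pedersen (2002). The algorithm of de la Higuera and Oncina (2013) finds the most probable string of a probabilistic automaton in time polynomial in the inverse of its probability. This inverse can be exponential in the input size even with two states. Approximation schemes are known for related problems on a tree of prescribed shape (de Oliveira Oliveira, 2014; Bhattacharyya et al., 2026). These results leave open the question behind the proposal of Rabusseau and Denis: does a small representation space make maximization over all trees tractable?

We prove that it does for every rational series $\phi$ with $\sum_t|\phi(t)|<\infty$. A tree $t$ with $|\phi(t)|\ge(1-\varepsilon)\max|\phi|$ can be found, in compressed form, in deterministic time

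$$2^{d^{O(1)}}\,\varepsilon^{-O(d)}\,L^{O(1)},$$

where $L$ is the input size (Theorem 4.3). To our knowledge, no fully polynomial approximation scheme in fixed dimension was known even for the most probable string of a probabilistic automaton.

Discretizing $V$ is not enough for this. Maximizers can be exponentially large, and without summability the problem has no polynomial-time approximation (Theorem 3.3). The main step is to show that summability restricts the shape of maximizers in a way that depends on $d$ alone. They are all obtained by pumping at most $d^2$ short contexts in trees of height $O(d^3\log 2d)$ (Theorem 4.2).

Section 2 fixes notation and recalls the tools we need. Section 3 proves the lower bounds. Section 4 establishes the structure theorem, presents the algorithm and proves its correctness. Applications and examples follow in Section 5, and open questions in Section 6.

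## 2. Preliminaries

**Trees and Contexts.** Let $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_m$ be a finite ranked alphabet with $\mathcal F_0\neq\emptyset$, and let $T_{\mathcal F}$ be its set of trees. The alphabet is part of the input. The bound $m\ge2$ on the arity is fixed, and implicit constants may depend on it. We write $|t|$ for the number of nodes of $t$. Leaves have height 1, so a tree of height at most $H$ has at most $m^H$ nodes.

A *context* is a tree in which exactly one leaf is a special symbol $\circ$, the hole. We write $c[t]$ for the result of filling the hole with $t$, and $|c|$ for the number of nodes other than the hole. The *length* $\ell(c)$ is the depth of the hole. Under the product $cc'=c[c']$, contexts form a free monoid $C_{\mathcal F}$ whose letters are the contexts of length 1. We can therefore speak of factors and powers of contexts. A *side tree* of $c$ is any subtree of $c$ that does not contain the hole.

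For $\Gamma\subseteq C_{\mathcal F}$, a *$\Gamma$-term* is a tree over $\mathcal F$ extended with unary symbols $\langle y,k\rangle$, where $y\in\Gamma$ and $k\ge1$. It *denotes* the tree obtained by reading $\langle y,k\rangle(s)$ as $y^k[s]$. Exponents are written in binary.

**Rational Tree Series.** A *linear representation* $(V,\mu,\lambda)$ consists of a real vector space $V$ of dimension $d$, a $p$-linear map $\mu(f):V^p\to V$ for each $f\in\mathcal F_p$, and a linear form $\lambda$. Setting $\mu(f(t_1,\dots,t_p))=\mu(f)(\mu(t_1),\dots,\mu(t_p))$, it defines the *rational series* $\phi(t)=\lambda(\mu(t))$. Each context $c$ induces a linear map $\mu(c)$, with $\mu(c[t])=\mu(c)\mu(t)$ and $\mu(cc')=\mu(c)\mu(c')$.

The series is *summable* if $\sum_t|\phi(t)|<\infty$. A *maximizer* is a tree that maximizes $|\phi|$. The value of $\phi$ on a term is its value on the tree denoted.

In algorithmic statements, all coefficients are rational and are listed in binary, and $L$ is the size of the whole input. We call a quantity *moderate* if it is at most $2^{d^{O(1)}}L^{O(1)}$.

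A representation is *reduced* if the vectors $\mu(t)$ span $V$ and the forms $\lambda\mu(c)$ span $V^*$. Reduction is classical, see Kiefer et al. (2014). We recall it to bound its bit complexity.

**Lemma 2.1.** *In moderate time, one can compute a reduced representation of $\phi$ of dimension at most $d$ and, if $\phi\ne0$, a tree $t$ of height at most $d$ with $\phi(t)\neq0$.*

*Proof.* Let $U_h$ be the span of the vectors of trees of height at most $h$. The space $U_{h+1}$ is spanned by applying the maps $\mu(f)$ to a basis of $U_h$. The chain is therefore stationary from $h=d$ on, and we find trees $t_i$ of height at most $d$ whose vectors form a basis of $U=\operatorname{span}\mu(T_{\mathcal F})$. If $\phi\neq0$, then some $\phi(t_i)\neq0$.

In the same way we find contexts of length less than $d$, with letters built from the $t_i$, whose forms span all the forms $\lambda\mu(c)$ restricted to $U$. The quotient of $U$ by their common kernel is reduced, and Gaussian elimination computes it. All trees and contexts involved have $2^{O(d)}$ nodes, so all numbers have moderate bit length. ∎

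**Norms.** We use the same notation for a norm and its operator norm. The next lemma is an explicit form of the inequality behind Theorem A of Bochi (2003). The proof is his argument; see also Breuillard (2021).

**Lemma 2.2.** *Let $\|\cdot\|$ and $\|\cdot\|'$ be norms on $\mathbb R^d$. If $\|B_r\|\le1$ and $\|B_r\|'\le\theta$ for $r=1,\dots,d$, then $\|B_1\cdots B_d\|\le d^{2d}\theta$.*

*Proof.* By the theorem of John (1948), each norm lies between a Euclidean norm and $\sqrt d$ times that norm. Choose a basis that is orthonormal for the first Euclidean norm and orthogonal for the second, with lengths $s_1,\dots,s_d$ in the second. In this basis, $|(B_r)_{ij}|\le\sqrt d$ for all $i,j$, and $|(B_r)_{ij}|\le\sqrt d\,\theta$ when $s_i\ge s_j$.

An entry of the product is a sum of $d^{d-1}$ terms $(B_1)_{i_0i_1}\cdots(B_d)_{i_{d-1}i_d}$. The sequence $s_{i_0},\dots,s_{i_d}$ cannot be strictly increasing, so each term is at most $d^{d/2}\theta$ in absolute value. Passing from entries to $\|\cdot\|$ costs a factor $d^{3/2}$. This gives $d^{(3d+1)/2}\theta\le d^{2d}\theta$. ∎

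**Algorithmic Tools.** A system of rational linear inequalities in $r$ integer unknowns can be solved in time $r^{O(r)}$ times a polynomial in its size (Lenstra, 1983; Kannan, 1987). The complex roots of a rational polynomial can be approximated within $2^{-P}$ in time polynomial in $P$ and the size of the polynomial (Pan, 2002).

## 3. Complexity Study

This section determines how much an algorithm for the following problem can achieve.

**Definition 3.1** (Approx-RTS).
*Instance: A linear representation of a series $\phi$ for which $M=\max|\phi|$ exists, and a rational $\varepsilon\in(0,1)$.*
*Output: A term $\tau$ with $|\phi(\tau)|\ge(1-\varepsilon)M$, and a number in $[(1-\varepsilon)M,(1+\varepsilon)M]$.*

We reduce from three known results.

- Given positive integers $\alpha,\beta,\gamma$ in binary, deciding whether $\alpha x^2+\beta y=\gamma$ has a solution in natural numbers is NP-complete (Manders and Adleman, 1978).
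- Under the exponential time hypothesis (ETH), $k$-Clique cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ (Chen et al., 2006).
- Some EXPTIME-complete language is accepted by an alternating machine in linear space (Chandra et al., 1981).

All three reductions test equality with a squared difference, a device familiar from undecidability proofs for probabilistic automata (Blondel and Canterini, 2003).

**Theorem 3.1.** *Deciding whether the maximum of a non-negative summable series of dimension 18 reaches a given rational threshold is NP-hard. Hence, unless P = NP, Approx-RTS for these series cannot be solved in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*Proof.* Given $\alpha,\beta,\gamma$, put

$$\delta=\frac1{4(\alpha+\beta)(\gamma+1)^3},\qquad g(x)=\frac{1-(1-\delta)^x}{\delta},\qquad Q(x,y)=\alpha g(x)^2+\beta g(y)-\gamma .$$

On the natural numbers, $g$ is increasing, $g\le1/\delta$, and $0\le x-g(x)\le\delta x^2/2$. So $Q(x,y)$ is within $1/4$ of $\alpha x^2+\beta y-\gamma$ for $x,y\le\gamma+1$.

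A solution of the equation has $x,y\le\gamma$ and $Q^2\le1/16$. If there is no solution, then $Q^2\ge9/16$ for $x,y\le\gamma+1$. By monotonicity, this bound also holds for all other $x,y$.

Let $C=(\alpha/\delta^2+\beta/\delta+\gamma)^2$, so that $C\ge Q^2$, and let $z=1-1/(16C\gamma)$. View words as unary trees and set

$$\phi(a^xb^y)=z^{x+y}\,(C-Q(x,y)^2),$$

with $\phi=0$ on other words. This series is non-negative and summable. It is a combination of nine series $a^xb^y\mapsto p^xq^y$, each of dimension 2. Its maximum is at least $C-3/16$ if the equation has a solution, and at most $C-9/16$ otherwise. ∎

**Theorem 3.2.** *Under ETH, Approx-RTS cannot be solved in time $f(d)(L/\varepsilon)^{o(d)}$ for any computable $f$, even for non-negative series with finite support on binary trees.*

*Proof.* Take an instance of $k$-Clique with vertices $1,\dots,n$ and $k\le n$. By adding universal vertices, we may assume $k=2^h$. We arrange the edges of a clique in a grid, as in the tiling reductions of Marx (2007).

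The alphabet has one binary symbol. Its leaves are the pairs $(x,y)=((i,u),(j,v))$, with $1\le i,j\le k$ and $u,v$ vertices, such that either $i=j$ and $u=v$, or $i\ne j$ and $uv$ is an edge.

For $l\le2h$, a complete binary tree $t$ with $2^l$ leaves describes an array of leaves with $2^{\lfloor l/2\rfloor}$ rows and $2^{\lceil l/2\rceil}$ columns. The arrays of its children $t_1,t_2$ are placed side by side if $l$ is odd, and are stacked if $l$ is even. Let $R(t)$ list the components $x$ in the first column, and let $C(t)$ list the components $y$ in the first row. Put $E=0$ on leaves and

$$E(t)=E(t_1)+E(t_2)+\begin{cases}\|R(t_1)-R(t_2)\|_2^2& \text{if } l\text{ is odd},\\ \|C(t_1)-C(t_2)\|_2^2& \text{if } l\text{ is even}.\end{cases}$$

By induction, $E(t)=0$ exactly when $x$ is constant along each row and $y$ is constant along each column.

For $l=2h$, let $E'(t)=E(t)+\sum_i(r_i-i)^2+\sum_j(c_j-j)^2$. Here $r_i$ and $c_j$ are the first coordinates of the $i$th entry of $R(t)$ and the $j$th entry of $C(t)$. Then $E'$ is an integer between 0 and $K=4n^5$. It vanishes on some tree if and only if the graph has a $k$-clique. Set $\phi=K-E'$ on these trees and $\phi=0$ elsewhere.

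Represent a tree with $2^l$ leaves by the vector consisting of $1$, $E$, the coordinates of $R$ and $C$, and their squares. This vector has dimension $O(2^{l/2})$ and is a bilinear function of the vectors of the children. The direct sum over $l$ is a representation of $\phi$ with $d=O(k)$ and $L=n^{O(1)}$. Solving Approx-RTS with $\varepsilon=1/(3K)$ decides the instance. ∎

The same reduction shows that, unless P = NP, no algorithm is polynomial in $d$, $L$ and $1/\varepsilon$ together.

We next weaken summability. A series *vanishes at infinity* if $\{t:|\phi(t)|\ge\theta\}$ is finite for every $\theta>0$.

**Theorem 3.3.** *There are an alphabet and a dimension $d_0$ for which it is EXPTIME-hard to approximate, within any constant factor, the maximum of a non-negative series of dimension $d_0$ that vanishes at infinity. In particular, no polynomial-time algorithm does so.*

*Proof.* Fix an alternating linear-space machine for an EXPTIME-complete language, with at most two successors per configuration. Add to the configurations a counter track, in a base large enough to count them, and require the counter to decrease at every step.

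This gives a fixed alphabet $\Delta=\{1,\dots,b-2\}$, a regular set of *final* words, and a regular language $\mathcal R\subseteq(\Delta^3)^*$ of *rules* $(u,v,w)$. In a rule, either $u$ is universal with successors $v,w$, or $u$ is existential and $v=w$ is a successor. A word is *derivable* if it is final, or is the first track of a rule whose other two tracks are derivable. Deciding whether a given $u_0\in\Delta^n$ is derivable is EXPTIME-hard.

Let $\bar u$ be the number $0.u$ in base $b$, and let $\kappa(u,v)=1-(\bar u-\bar v)^2$. Then $\kappa(u,u)=1$, and

$$0\le\kappa(u,v)\le1-b^{-2|u|-4}\quad\text{for }u\ne v. \tag{1}$$

Let $z=(2n-1)/(2n+1)$ and $\beta(l)=lz^l/(nz^n)$. On the natural numbers, $\beta$ has maximum $\beta(n)=1$ and tends to 0.

Words $r=(u,v,w)\in(\Delta^3)^*$ are written as unary trees. A *derivation* is a tree $p=\mathrm{leaf}(r)$ or $p=\mathrm{node}(r,p_1,p_2)$, where $p_1,p_2$ are derivations. In both cases we put $\mathrm{top}(p)=u$. With brackets denoting indicators, define

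$$\begin{aligned}\omega(\mathrm{leaf}(r))&=[u\text{ is final}]\;\beta(|u|),\\ \omega(\mathrm{node}(r,p_1,p_2))&=[r\in\mathcal R]\;\beta(|u|)\,\omega(p_1)\,\omega(p_2)\,\kappa(v,\mathrm{top}(p_1))\,\kappa(w,\mathrm{top}(p_2)).\end{aligned}$$

Let $g=b^{-2n-4}$ and $\eta=2^{-n}g$. On a list $(p_1,\dots,p_q)$ of derivations, written as a comb, set

$$\phi=\big((1-\eta)^q-(1-\eta)^{2q}\big)\,\Pi,\qquad \Pi=\prod_{i=1}^q\omega(p_i)\,\kappa(u_0,\mathrm{top}(p_i)).$$

Set $\phi=0$ on all other trees.

*The dimension is fixed.* Take a deterministic automaton that reads $r$ from right to left and decides both indicators. Represent $r$ by the numbers

$$[r\text{ leads to state }s]\;z^{|u|}\,|u|^e\,\bar u^i\bar v^j\bar w^k\qquad(e\le1,\ \ i,j,k\le2).$$

These are updated linearly when a letter is prepended, because $\overline{au}=(a+\bar u)/b$. Represent a derivation by the numbers $\omega(p)\,\overline{\mathrm{top}(p)}^{\,i}$ for $i\le2$. Represent a list by $(1-\eta)^q\Pi$ and $(1-\eta)^{2q}\Pi$. Every constructor is multilinear in these vectors. Their direct sum is a representation of fixed dimension, computable in polynomial time.

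*There is a gap.* Suppose $u_0$ is derivable. Take $q=1/\eta$ copies of a correct derivation. Then $\Pi=1$ and $1/4\le(1-\eta)^q\le1/2$, so $\max\phi\ge3/16$.

Suppose $u_0$ is not derivable. If $\omega(p)\kappa(u_0,\mathrm{top}(p))\ne0$, this product contains a *mismatch*, that is, a factor $\kappa$ with different arguments. A mismatch closest to the root has a first argument of length $n$. By (1), $\Pi\le(1-g)^q$, so $\phi\le\eta q(1-g)^q\le2^{-n}$.

*The series vanishes at infinity.* All factors lie in $[0,1]$. So $\phi\ge\theta$ bounds $q$ and, through $\beta$, the lengths of all words. By (1), it then bounds the number of mismatches. The counter decreases along any part of a branch that has no mismatch. The height is therefore bounded, which leaves finitely many trees.

The last assertion follows from P ≠ EXPTIME. ∎

## 4. Maximization in the Representation Space

From now on, $\phi\ne0$ is summable, $(V,\mu,\lambda)$ is a reduced representation of dimension $d$, and $M=\max|\phi|$. We first describe the maximizers. We then build the finite sets of vectors needed to search among them, and finally assemble the algorithm.

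In the manner of Rota and Strang (1960), define

$$\|\mathbf v\|=\sup_{c\in C_{\mathcal F}}|\lambda(\mu(c)\mathbf v)|.$$

This is finite on the spanning set $\mu(T_{\mathcal F})$, and it is a norm because the representation is reduced. By definition,

$$|\lambda(\mathbf v)|\le\|\mathbf v\|,\qquad\|\mu(c)\|\le1,\qquad\|\mu(t)\|\le M. \tag{2}$$

Two consequences will be used repeatedly:

$$|\phi(c\,c'[t])-\phi(c\,c''[t])|\le M\,\|\mu(c')-\mu(c'')\|, \tag{3}$$

$$\text{if } c\,c'[t]\text{ is a maximizer, then }\|\mu(c')\|=1. \tag{4}$$

This norm serves only in the analysis. The algorithm never computes it.

### 4.1. The Shape of Maximizers in $T_{\mathcal F}$

The coefficients in this subsection may be arbitrary real numbers. We compare $\|\cdot\|$ with a second norm in which the supremum is replaced by a sum. In that norm, all contexts of a given length share one unit of mass, so few of them can keep more than half of it.

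**Theorem 4.1.** *There is a set $\mathcal H\subseteq C_{\mathcal F}$, containing $\circ$ and closed under taking factors, such that:*

*(i) $\mathcal H$ contains at most $d$ contexts of each length;*

*(ii) at most $d$ distinct trees occur as side trees of contexts in $\mathcal H$;*

*(iii) if $c_1,\dots,c_n\notin\mathcal H$, then $\|\mu(c_1\cdots c_n)\|\le d^{2d}\,2^{-\lfloor n/d\rfloor}$.*

*Proof.* Fix $0<z<1$, write $A_c=z^{|c|}\mu(c)$, and set

$$\|\mathbf v\|_z=\sum_{c\in C_{\mathcal F}}|\lambda(A_c\mathbf v)|.$$

Given $t$, a tree $s$ equals $c[t]$ for at most $|s|$ contexts $c$. Thus $\|\mu(t)\|_z\le\sum_s|s|\,z^{|s|-|t|}|\phi(s)|<\infty$. Since the representation is reduced, $\|\cdot\|_z$ is a norm on $V$.

A context of length at least $l$ factors uniquely as $c'c$ with $\ell(c)=l$. Hence, for every $l$,

$$\sum_{\ell(c)=l}\|A_c\mathbf v\|_z\le\|\mathbf v\|_z. \tag{5}$$

Let $\mathcal H_z=\{c:\|A_c\|_z>1/2\}$. This set contains $\circ$. It is closed under taking factors, since (5) gives $\|A_c\|_z\le1$ for all $c$. For each $c\in\mathcal H_z$, choose a unit vector $\mathbf v_c$ and a unit linear form $g_c$, with respect to $\|\cdot\|_z$, such that $g_c(A_c\mathbf v_c)>1/2$.

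Let $c_1,\dots,c_n\in\mathcal H_z$ be distinct and of equal length. Consider the matrix

$$G_{ij}=g_{c_i}(A_{c_i}\mathbf v_{c_j}).$$

By (5), the absolute values in each column sum to at most 1. The diagonal entries exceed $1/2$, so $G$ is strictly diagonally dominant and hence invertible. Its entries are values of $n$ linear forms on $n$ vectors of $V$, so its rank is at most $d$. Thus $n\le d$, and $\mathcal H_z$ satisfies (i).

Next let $s_1,\dots,s_n$ be distinct trees, where $s_i$ is a side tree of some $c_i\in\mathcal H_z$. Fix an occurrence of $s_i$ in $c_i$, and let $c_{ij}$ be the context obtained by replacing it with $s_j$. Consider

$$G'_{ij}=g_{c_i}(A_{c_{ij}}\mathbf v_{c_i}).$$

For fixed $i$, the contexts $c_{ij}$ are distinct and of equal length. By (5), the absolute values in each row sum to at most 1. The diagonal entries again exceed $1/2$, so $G'$ is invertible. By multilinearity, $G'_{ij}$ is the value at $z^{|s_j|}\mu(s_j)$ of a linear form depending only on $i$. Thus $n\le d$, and $\mathcal H_z$ satisfies (ii).

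Now let $c_1,\dots,c_n\notin\mathcal H_z$. Split the product $A_{c_1}\cdots A_{c_n}$ into $d$ blocks of at least $\lfloor n/d\rfloor$ factors each. Every block $B$ has $\|B\|\le1$ and $\|B\|_z\le2^{-\lfloor n/d\rfloor}$. Lemma 2.2 gives

$$z^{|c_1\cdots c_n|}\,\|\mu(c_1\cdots c_n)\|\le d^{2d}\,2^{-\lfloor n/d\rfloor}. \tag{6}$$

Finally, $C_{\mathcal F}$ is countable. By diagonal extraction, there is a sequence $z_j\to1$ along which each context is eventually always in $\mathcal H_{z_j}$ or eventually always outside it. Let $\mathcal H$ consist of the contexts of the first kind. Every finite subset of $\mathcal H$ lies in $\mathcal H_{z_j}$ for all large $j$, which gives (i), (ii) and closure under factors. Letting $j\to\infty$ in (6) gives (iii). ∎

Fix such a set $\mathcal H$. Its side trees form a set closed under subtrees, so by (ii) they have height at most $d$. Call *loop* any $y\in\mathcal H$ with $1\le\ell(y)\le d$, and let $\Gamma$ be the set of loops. There are at most $d^2$ loops, and each has height at most $2d$.

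The next lemma applies the periodicity argument of Morse and Hedlund (1938) to finite words.

**Lemma 4.1.** *If $c\in\mathcal H$ and $\ell(c)>2d$, then $c=x\,y^k x'$ with $y\in\Gamma$, $k\ge1$ and $\ell(x)+\ell(x')\le2d$.*

*Proof.* Write $c=a_1\cdots a_n$ as a product of letters. For $0\le j\le d$, let $q(j)$ be the number of distinct factors $a_{i+1}\cdots a_{i+j}$ with $0\le i\le n-d$. The function $q$ is non-decreasing, $q(0)=1$, and $q(d)\le d$ by (i). So $q(j)=q(j+1)$ for some $j<d$.

Put $u_i=a_{i+1}\cdots a_{i+j}$. For $i,i'\le n-d$, an equality $u_i=u_{i'}$ extends by one letter. It therefore implies $a_{i+1}=a_{i'+1}$ and $u_{i+1}=u_{i'+1}$.

Two of $u_0,\dots,u_d$ coincide, say $u_i=u_{i+p}$ with $p\ge1$ and $i+p\le d$. By induction, $a_{i+1}\cdots a_{n-d+1}$ has period $p$. Take $x=a_1\cdots a_i$ and $y=a_{i+1}\cdots a_{i+p}$, and let $k$ be the number of full periods. The remaining factor $x'$ has length less than $p+d$. ∎

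Set

$$N=d\,\big(\lceil2d\log_2d\rceil+2\big),\qquad H_0=(2d+2)N+d.$$

By (iii), a product of $N$ contexts outside $\mathcal H$ has norm at most $1/4$.

**Theorem 4.2** (Structure of maximizers). *Every maximizer of $\phi$ is denoted by a $\Gamma$-term of height at most $H_0=O(d^3\log 2d)$. More generally, for each integer $r\ge0$, every tree $t$ with $|\phi(t)|\ge2^{-r}M$ is denoted by a $\Gamma$-term of height at most $H_0+(2d+2)dr$.*

*Proof.* Write $t=c[f(s_1,\dots,s_p)]$, where $p\ge0$ and $c\in\mathcal H$ has the greatest possible length. Decompose $s_1,\dots,s_p$ recursively in the same way.

By maximality, each context $c\,f(s_1,\dots,\circ,\dots,s_p)$ lies outside $\mathcal H$. Let $n=N+dr$. If the recursion had more than $n$ levels, we could write $t=c_1\cdots c_n[s]$ with all $c_i\notin\mathcal H$. Then (2) and (iii) would give $|\phi(t)|\le2^{-r}M/4$, a contradiction.

At each level, Lemma 4.1 expresses $c$ with at most $2d$ letters and at most one symbol $\langle y,k\rangle$. Together with $f$, this adds at most $2d+2$ nodes to a branch. A branch that enters a side tree of $c$ ends within $d$ further nodes. The term therefore has height at most $(2d+2)n+d$. ∎

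### 4.2. Nets in the Representation Space

To use Theorem 4.2, we must search among trees of bounded height, find the loops that are pumped many times, and choose their exponents. We treat these tasks in turn.

The first is a dynamic program over nets, of the kind used by de Oliveira Oliveira (2014) and Bhattacharyya et al. (2026). We build the nets from the barycentric spanners of Awerbuch and Kleinberg (2008), which makes them valid for all seminorms at once. Summability is not needed here.

**Proposition 4.1.** *Let $\mu'$ be a representation of dimension $D$ and bit size $L'$, let $H\ge1$, and let $1/\delta$ be a positive integer. In time $(Dm^H/\delta)^{O(D)}L'^{O(1)}$, one can compute a set $S$ of trees of height at most $H$ with the following property. For every seminorm $\nu$ and every tree $t$ of height at most $H$, some $t'\in S$ satisfies*

$$\nu(\mu'(t)-\mu'(t'))\le\delta\max_{\mathrm{height}(s)\le H}\nu(\mu'(s)).$$

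*Proof.* Let $\eta=\delta m^{-H}$. We *thin* a finite set $X$ of trees as follows. Choose a basis of $\operatorname{span}\mu'(X)$ inside $\mu'(X)$. While some vector of $\mu'(X)$ has a coordinate of absolute value above 2, exchange it for the corresponding basis vector. Each exchange at least doubles the absolute determinant, so the number of exchanges is polynomial in $D$ and the bit length.

All coordinates now lie in $[-2,2]$. Cut this box into cubes of side $\eta/D$ and keep one tree from each occupied cube. At most $(5D/\eta)^D$ trees remain. Each $s\in X$ has a representative $s'$ such that, for every seminorm $\nu$,

$$\nu(\mu'(s)-\mu'(s'))\le\eta\max_{s''\in X}\nu(\mu'(s'')). \tag{7}$$

Let $S_0=\emptyset$. Let $X_h$ consist of all trees $f(s_1,\dots,s_p)$ with $p\ge0$ and $s_i\in S_{h-1}$, and let $S_h$ be its thinning. Return $S=S_H$. Trees in $X_h$ have height at most $h$, and their vectors have $m^HL'^{O(1)}$ bits. This gives the stated running time.

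Given $t$, visit its nodes from the leaves up. When we reach a node of depth $j$, its children have been replaced by trees of $S_{H-j-1}$. The current tree is thus $c[s]$ with $s\in X_{H-j}$, and we replace $s$ by its representative.

Every tree $c[s'']$ with $s''\in X_{H-j}$ has height at most $H$. By (7), applied to the seminorm $\mathbf v\mapsto\nu(\mu'(c)\mathbf v)$, this step moves the vector at the root by at most $\eta$ times the maximum in the statement. There are at most $m^H$ steps, and the final tree lies in $S_H$. ∎

A loop may be raised to an exponentially large power, so an approximation of it would be of no use. The next result shows that summability isolates such loops, and that a net must contain them exactly. Put $k_0=dN$.

**Proposition 4.2.** *In moderate time, one can compute a set $\Gamma'$ of contexts, each of positive length and height at most $2d$, that contains every loop $y$ with $\|\mu(y)^{k_0}\|=1$.*

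*Proof.* We represent trees over $\mathcal F\cup\{\circ\}$ in the space $V\oplus E_0\oplus\dots\oplus E_d$, where each $E_j$ is a copy of $\operatorname{End}(V)$. Let $\mu'(\circ)=I\in E_0$, and define $\mu'(f)$ on the summands as follows.

- If all arguments lie in $V$, it acts as $\mu(f)$.
- If one argument $A$ lies in $E_j$ with $j<d$ and the others lie in $V$, it returns the map $\mathbf v\mapsto\mu(f)(\mathbf v_1,\dots,A\mathbf v,\dots,\mathbf v_p)$ in $E_{j+1}$.
- In all other cases it returns 0.

The $E_j$-component of $\mu'(c)$ is $\mu(c)$ if $c$ is a context of length $j$, and is 0 for every other tree.

Apply Proposition 4.1 with $H=2d$ and $\delta=1/(2k_0)$. The dimension is $O(d^3)$, so the time is moderate. Let $\Gamma'$ consist of the contexts of positive length in the output.

Let $y$ be a loop of length $j$ with $\|\mu(y)^{k_0}\|=1$. Take for $\nu$ the operator norm of the $E_j$-component, which is at most 1 on all trees and equals 1 on $y$. The tree $y'$ supplied by Proposition 4.1 has a non-zero $E_j$-component. It is therefore a context of length $j$, and $\|\mu(y)-\mu(y')\|\le\delta$.

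Suppose $y'\ne y$. The $2^d$ products of $d$ factors from $\{y,y'\}$ are then distinct contexts of equal length. Since $2^d>d$, one of them, $u$, lies outside $\mathcal H$. So $\|\mu(u^N)\|\le1/4$. But $u^N$ is obtained from $y^{k_0}$ by replacing at most $k_0$ factors $y$ with $y'$. Hence $\|\mu(u^N)\|\ge1-k_0\delta=1/2$. This contradiction shows that $y=y'\in\Gamma'$. ∎

To choose exponents, we use a quantitative finite-dimensional estimate in the spirit of the theorem of Katznelson and Tzafriri (1986).

**Lemma 4.2.** *Let $B$ be a linear map on $V$ with $\|B\|\le1$, and let $n\ge1$ be an integer. If every non-zero eigenvalue of $B$ has argument in $[-1/n,1/n]$, then $\|B^{nd}(I-B)\|\le2\cdot3^d/n$.*

*Proof.* Let $\sigma(x)=(1+x+\dots+x^{n-1})/n$, and let $\zeta_1,\dots,\zeta_d$ be the eigenvalues with multiplicity. We have $|\zeta_i|\le1$ and $\cos1>1/2$. Hence $\operatorname{Re}\sigma(\zeta_i)$ is positive and at least $|\zeta_i|^n/2$. The numbers $a_i=\zeta_i^n/\sigma(\zeta_i)$ thus satisfy $|a_i|\le2$. Expand

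$$\prod_{i=1}^d\big(x^n-a_i\sigma(x)\big)=x^{nd}-\sigma(x)Q(x).$$

The polynomial $Q$ is real, and the absolute values of its coefficients sum to at most $3^d$. The $i$th factor vanishes at $\zeta_i$, so the product is a multiple of the characteristic polynomial of $B$. By the Cayley–Hamilton theorem, $B^{nd}=\sigma(B)Q(B)$. It follows that $B^{nd}(I-B)=Q(B)(I-B^n)/n$, which gives the bound. ∎

**Proposition 4.3.** *Let $y$ be a context of positive length and height at most $2d$, and let $A=\mu(y)$.*

*(a) In moderate time, one can compute an integer $K$ with $\|A^K\|<1$.*

*(b) Given a positive integer $1/\delta$, one can compute, in $\delta^{-O(d)}$ times moderate time, a set $K_y\subseteq\{1,\dots,K\}$ such that each $k\in\{1,\dots,K\}$ has some $k'\in K_y$ with $\|A^k-A^{k'}\|\le\delta$.*

*(c) For $k\le K$, the entries of $A^k$ are bounded by a number of moderate bit length. They can be computed within $2^{-P}$ in $P^{O(1)}$ times moderate time.*

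*Proof.* (a) The entries of $A$ have moderate bit length. By summability, $\lambda(\mu(c)A^k\mu(t))=\phi(cy^k[t])$ tends to 0 for all $c$ and $t$. The representation is reduced, so $A^k\to0$, and the spectral radius $\rho$ of $A$ is less than 1.

The rational matrix $I-A\otimes A$ is therefore invertible, and $1-\rho^2$ is one of its eigenvalues. Let $R$ be the largest absolute row sum of its inverse. Then $\rho^2\le1-1/R$. For $j=\lceil4dR\rceil$ we get $\rho^j\le e^{-2d}\le1/(2d)$. Applying the Cayley–Hamilton theorem to $A^j$, and using $\|A\|\le1$, we obtain

$$\|A^{jd}\|\le\sum_{i=1}^d\binom di\rho^{ji}\le\Big(1+\frac1{2d}\Big)^d-1<1.$$

Take $K=jd$.

(b) Let $n=2\cdot3^d/\delta$. Let $2\pi\theta_1,\dots,2\pi\theta_d$ be the arguments of the eigenvalues of $A$, with $\theta_i=0$ for a zero eigenvalue. By Cauchy's root bound, the non-zero eigenvalues have modulus at least $2^{-b}$ for a moderate $b$. Root approximation therefore yields rationals $\tilde\theta_i$ within $1/(20nK)$ of $\theta_i$ modulo 1.

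Partition $\{1,\dots,K\}$ into $O(nd\log 2K)$ intervals, each contained in some $[a,\,a+a/(nd)]$. For each interval $J$ and each $(j_1,\dots,j_d)\in\{0,\dots,20n-1\}^d$, look for integers $k,l_1,\dots,l_d$ such that

$$k\in J,\qquad\frac{j_i}{20n}\le k\tilde\theta_i-l_i\le\frac{j_i+1}{20n}\quad(1\le i\le d).$$

For each solvable system, put the value $k$ of one solution in $K_y$. There are $O(nd\log 2K)(20n)^d$ systems in $d+1$ unknowns, which gives the running time.

Every $k\le K$ occurs in a solution of some system. Suppose $k<k'$ occur in solutions of the same system, and let $h=k'-k$. Then $hnd\le k$, and each $h\theta_i$ is within $1/(10n)$ of an integer. Since $2\pi/10<1$, Lemma 4.2 applies to $B=A^h$. It gives

$$\|A^k-A^{k'}\|=\|A^{k-hnd}B^{nd}(I-B)\|\le\delta .$$

(c) In Schur form, $A$ is the sum of a diagonal matrix of Euclidean norm at most 1 and a strictly triangular matrix. The norm of the latter is at most the Frobenius norm $\|A\|_F$. Any product of these two matrices with $d$ strictly triangular factors vanishes. So for $k\le K$, the Euclidean norm of $A^k$ is at most $W=(1+K\|A\|_F)^d$, and $\log W$ is moderate.

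Compute $A^k$ by repeated squaring, rounding after each multiplication. There are $O(\log 2K)$ multiplications. While the errors stay below 1, each multiplication amplifies them by a factor of at most $3W$. It thus suffices to work with $P+O(\log 2K\cdot\log(3dW))$ bits. ∎

### 4.3. The Algorithm

Set

$$H=dk_0H_0+d,\qquad e=\lceil8/\varepsilon\rceil,\qquad\delta=\frac1{e\,m^H}.$$

Note that $H$ is polynomial in $d$. The algorithm adds a selection of powers to the alphabet, and then solves a problem of bounded height.

---

**Algorithm 1** Approximate maximization in $V$

**Input:** a representation of a summable series $\phi$, and $\varepsilon\in(0,1)$
**Output:** a term $\tau$ and an estimate of $\max|\phi|$

1. Reduce the representation (Lemma 2.1). If $\phi=0$, return any leaf and 0.
2. Compute $\Gamma'$ (Proposition 4.2).
3. For each $y\in\Gamma'$, compute $K_y$ with accuracy $\delta$ (Proposition 4.3).
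4. Let $\mathcal F'=\mathcal F\cup\{\langle y,k\rangle:y\in\Gamma',\,k\in K_y\}$. Represent $\langle y,k\rangle$ by $\mu(y)^k$, computed within $2^{-P}$ in each entry. Call the resulting series $\psi$.
5. Apply Proposition 4.1 to this representation, with height $H$ and accuracy $1/e$, to obtain a set $S$ of terms.
6. Return a term $\tau\in S$ that maximizes $|\psi|$, together with $|\psi(\tau)|$.

---

The precision $P$ is chosen so that

$$|\psi(\tau)-\phi(\tau)|\le\varepsilon M/8\quad\text{for every term }\tau\text{ over }\mathcal F'\text{ of height at most }H. \tag{8}$$

A moderate $P$ is enough. Indeed, let $R\ge1$ bound all exact and rounded coefficients. By Proposition 4.3(c), we can take $\log R$ moderate. The value of a term with $n\le m^H$ nodes is a sum of $d^n$ products of $n+1$ coefficients. Rounding changes it by at most $2^{-P}n(dR)^n$. Finally, the tree supplied by Lemma 2.1 gives a positive lower bound on $M$ of moderate bit length.

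### 4.4. Proof of Correctness

We can now prove the main result.

**Theorem 4.3.** *Algorithm 1 solves Approx-RTS for every summable rational tree series in time $2^{d^{O(1)}}\varepsilon^{-O(d)}L^{O(1)}$.*

*Proof.* By Theorem 4.2, some $\Gamma$-term of height at most $H_0$ denotes a maximizer. Write out in full each of its symbols $\langle y,k\rangle$ with $k<k_0$. Each such symbol becomes at most $dk_0$ letters, whose side trees have height at most $d$. The resulting term has height at most $H$.

Consider a remaining symbol $\langle y,k\rangle$. By (4), $\|\mu(y)^k\|=1$. As $k\ge k_0$, we also have $\|\mu(y)^{k_0}\|=1$, so $y\in\Gamma'$ by Proposition 4.2. Moreover, $k$ is below the bound $K$ of Proposition 4.3(a). Hence some $k'\in K_y$ satisfies $\|\mu(y)^k-\mu(y)^{k'}\|\le\delta$.

Replace each such $k$ by $k'$, one symbol at a time. By (3), each replacement changes the value by at most $\delta M$, and there are at most $m^H$ replacements. We obtain a term $\tau_1$ over $\mathcal F'$, of height at most $H$, with

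$$|\phi(\tau_1)|\ge(1-\varepsilon/8)M.$$

Let $M'$ be the maximum of $|\psi|$ over all terms over $\mathcal F'$ of height at most $H$. By (8),

$$(1-\varepsilon/4)M\le M'\le(1+\varepsilon/8)M.$$

Proposition 4.1, with the seminorm $\nu=|\lambda|$, shows that the returned term satisfies $|\psi(\tau)|\ge(1-\varepsilon/8)M'$. Thus

$$(1-3\varepsilon/8)M\le|\psi(\tau)|\le(1+\varepsilon/8)M,$$

and (8) gives $|\phi(\tau)|\ge(1-\varepsilon/2)M$. Both outputs are correct.

Steps 1 and 2 take moderate time. Since $1/\delta\le2^{d^{O(1)}}/\varepsilon$, steps 3 and 4 take $\varepsilon^{-O(d)}$ times moderate time. The same bound holds for the size $L'$ of the representation of $\psi$. That representation has dimension $d$, so steps 5 and 6 take time $(dm^He)^{O(d)}L'^{O(1)}$. The total is $2^{d^{O(1)}}\varepsilon^{-O(d)}L^{O(1)}$. ∎

## 5. Applications and Examples

Theorem 4.3 allows negative weights and requires no normalization, so it covers several inference problems.

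**Corollary 5.1.** *In every fixed dimension, each of the following problems has a fully polynomial-time approximation scheme:*

*(a) finding the most probable tree, or string, of a rational stochastic series;*

*(b) maximizing the product of a rational stochastic prior and a bounded rational likelihood;*

*(c) computing the distance $\max_t|\pi(t)-\pi'(t)|$ between two rational stochastic series;*

*(d) maximizing $|\phi|$ for a rational series with $\sum_t|\phi(t)|^p<\infty$, where $p$ is a fixed positive integer.*

*Proof.* Dimensions add under differences and multiply under pointwise products. Apply Theorem 4.3 to the series itself, to the product, to $\pi-\pi'$, and to the $p$th pointwise power of $\phi$, respectively. ∎

In fixed dimension, approximation is therefore polynomial on every $\ell^p$ with $p<\infty$. By Theorem 3.3, it is EXPTIME-hard for series that merely vanish at infinity.

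The structure theorem also shows that the hardness in Theorem 3.1 requires large numbers.

**Corollary 5.2.** *In every fixed dimension, an exact maximizer of a summable series can be found in polynomial time when the numerators and denominators of the coefficients are written in unary.*

*Proof.* Fix $d$, and let $y$ be a context of positive length and height at most $2d$. In the reduced representation, the entries of $\mu(y)$ result from a bounded number of arithmetic operations on input coefficients. The bound $K$ of Proposition 4.3(a) is therefore polynomial in $L$.

There are polynomially many terms of height at most $H_0$ that use such contexts with exponents below $K$. Each denotes a tree of polynomial size, which can be evaluated exactly. By Theorem 4.2 and (4), one of them denotes a maximizer. ∎

Three examples show the limits of Theorem 4.2.

- **Powers are needed.** The stochastic series $\phi(a^k)=(1-z)^2kz^{k-1}$ has dimension 2. For $z=(2n-1)/(2n+1)$, its unique maximizer is $a^n$, whose length is exponential in the input size.
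- **Summability cannot be weakened to boundedness.** Let $\kappa$ be as in Theorem 3.3. The bounded series $v\mapsto\kappa(u,v)$ has dimension 3, and its unique maximizer is the arbitrary word $u$.
- **Descriptions of size exponential in $d$ are needed.** Consider the complete binary trees of height $h$ with leaves labeled 0 or 1, and let $x(t)$ be the integer spelled by the leaves. Keeping $(1,x,x^2)$ at each level represents the series $4^{2^{h-1}}-(x(t)-x_0)^2$ in dimension $3h$. As $x_0$ varies, each of these $2^{2^{h-1}}$ trees occurs as the unique maximizer.

## 6. Conclusion

We have shown that the dimension of the representation space governs the cost of maximizing a summable rational tree series. Summability confines the maximizers to terms of height polynomial in $d$, and nets in $V$ locate a nearly optimal term. Under ETH, the exponent of $1/\varepsilon$ in the running time is optimal up to a constant factor.

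Several questions remain. The polynomial in the factor $2^{d^{O(1)}}$ has high degree, so the algorithm is not practical as it stands. Determining the best height bound in Theorem 4.2 would be a first step towards improving it. Our algorithm also needs a representation of $\phi$, whereas the sampler of Rabusseau and Denis (2014) accepts objectives that are not rational. It would be useful to know how much of the structure theorem survives for objectives that are only close to a rational series of small dimension.
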